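\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zpos}{\mathbb Z_+}
\newcommand{\R}{\mathbb R}
\newcommand{\LX}{L^X}
\newcommand{\LY}{L^Y}
\newcommand{\En}{\mathcal E}
\newcommand{\ind}{\mathbf 1}

\title[Stability criteria for two-dimensional Markov processes]{Stability criteria for two-dimensional Markov processes with interdependent components, and the boundary condition for QBD processes with infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study positive recurrence of irreducible Markov processes with two countable components, a \emph{phase} and a \emph{level}. Shneer and Kapodistria stated that a negative averaged drift of the level implies positive recurrence, provided that certain jumps are bounded and the phase is an autonomous positive recurrent chain at all high levels. We show that this is false, find the missing condition, and remove the hypotheses of autonomy and bounded jumps.

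Suppose that the drift of a non-negative Lyapunov function is bounded above, and is negative on average at high levels. We prove that the process is then positive recurrent if and only if its phase is tight on average. If a second Lyapunov function, also with drift bounded above, controls the phase at high levels, then stability is decided on finitely many levels and follows from one more averaged drift inequality. These results hold in discrete time, and for non-explosive processes with arbitrary rates in continuous time.

In discrete time we also prove a converse under moment bounds. Under stronger assumptions on the phase, and first-order expansions of the transitions, we find the stability threshold when the averaged drift vanishes. We apply the criteria to quasi-birth-and-death (QBD) processes on the quarter-plane and the half-plane.
\end{abstract}

\maketitle

\section{Introduction}

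In this paper, we determine when a negative averaged drift makes a two-dimensional Markov process stable, that is, positive recurrent. We call the first coordinate the \emph{phase} and the second the \emph{level}. Both take countably many values, and the transitions of each may depend on the other everywhere.

Foss, Shneer and Tyurlikov \cite{FST} proved, on general state spaces, that a negative averaged drift gives stability when the phase is an ergodic Markov chain in its own right. Borst, Jonckheere and Leskel\"a \cite{BJL} obtained a related result for multiclass birth-and-death processes, and handled mutual dependence through monotonicity. Shneer and Kapodistria \cite[Theorem 1]{SK} stated that, on $\Zpos^2$ and with some bounds on the jumps, the phase need only be autonomous above a fixed level. That statement is our starting point. It fails as it stands, because the low levels can push the phase to infinity (Proposition~\ref{prop:counter}).

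This effect is familiar for random walks in the quarter-plane, whose classification involves an averaged drift along each axis. We refer to Fayolle, Malyshev and Menshikov \cite{FMM}, Zachary \cite{Zachary}, Borovkov \cite{Borovkov} and, for walks with a finite modulating variable, Ozawa \cite{Ozawa}. That classification concerns increments which are homogeneous, or asymptotically so, away from the axes. The setting of \cite{FST,SK} has no such homogeneity.

For QBD processes with finitely many phases, stability is decided by the mean drift condition of Neuts \cite{Neuts}. Tweedie \cite{Tweedie} extended it to infinite phase spaces under a condition on the boundary, and Kapodistria and Palmowski \cite{KP} related it to the criteria for nearest-neighbour walks. Level-dependent chains with zero averaged drift were classified in \cite{GW,LW} for finitely many phases and in \cite{CMW} for a compact phase space.

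We make three contributions.

First, we give necessary and sufficient conditions for stability (Theorems~\ref{thm:main} and~\ref{thm:cont}). We assume only that the drift of a Lyapunov function is bounded above, and is negative on average at high levels. Stability is then equivalent to tightness on average of the phase. In particular, this identifies the stable chains among all those considered in \cite{SK}.

Second, we give a criterion in terms of one-step drifts. It uses a second Lyapunov function, for the phase, and an averaged drift along the boundary. It requires no independence, no convergence of the transition probabilities, no bounds on the jumps and, apart from non-explosion, no restriction on the rates. In discrete time and under moment bounds it has a converse (Theorem~\ref{thm:converse} and Corollary~\ref{cor:linear}). For QBD processes with bounded level rates and a bounded boundary load, it yields an explicit boundary inequality with the best possible constant (Theorem~\ref{thm:qbd}).

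Third, we treat zero averaged drift (Theorem~\ref{thm:zero}). We extend the positive recurrence threshold of Lo and Wade \cite{LW} to an unbounded, non-autonomous phase. Here the phase must have bounded jumps to the right and a negative drift, in an averaged sense, when it is large. The transitions must have expansions in the inverse level, with polynomial bounds in the phase. We do not treat the threshold value itself.

Our method is to take limits of occupation measures on a compactification of the state space. For an autonomous phase, an argument of this kind appears in \cite[Proposition 5]{BJL}. Testing a drift against all invariant measures on a boundary is the idea behind average Lyapunov functions in persistence theory, see \cite{Benaim}. Our limiting kernels generalise the induced chains of \cite{FMM}, and the converse uses a truncation in the spirit of Kaplan \cite{Kaplan}.

Section~\ref{sec:main} treats discrete time, continuous time and QBD processes, in that order. Section~\ref{sec:gen} deals with the half-plane, where we find the exact stability region of the two-queue model of \cite{SK}, and then with zero averaged drift.

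\subsection{Notation}
We write $\Zpos$ for the non-negative integers, $z=(x,y)$ for a state and $Z=(X,Y)$ for the process. For a measure $m$, we denote by $|m|$ its total mass and by $m(g)$ the integral of $g$. We set $\sup\emptyset=-\infty$ and $0\cdot(-\infty)=0$.

The state space $S$ is an arbitrary subset of $\Zpos^2$. After enumeration, this covers any subset of a product of two countable sets. Let $\bar S$ be the closure of $S$ in the compact space $(\Zpos\cup\{\infty\})^2$. If $g:S\to\R$ is bounded above, we extend it to $\bar S$ by
\[
g(x,\infty)=\limsup_{y\to\infty}g(x,y),\qquad
g(\infty,y)=\limsup_{x\to\infty}g(x,y),
\]
\[
g(\infty,\infty)=\limsup_{\min(x,y)\to\infty}g(x,y),
\]
with all limits taken within $S$. The extension is upper semicontinuous and may take the value $-\infty$.

Following \cite{SK}, we attach a letter to each assumption: `d' for discrete time, `c' for continuous time and `g' for the half-plane. The letter `z' stands for zero averaged drift.

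\section{Assumptions and main results}\label{sec:main}

\subsection{Discrete time}\label{subsec:discrete}

Let $\{Z_n\}_{n\ge0}$ be an irreducible Markov chain on $S$ with transition matrix $P$. The drift of a function $L$ is $\Delta L=PL-L$.

Theorem 1 of \cite{SK} asserts positive recurrence of an irreducible aperiodic chain on $\Zpos^2$ under the following hypotheses.
\begin{enumerate}
\item[(S1)] For some $y^*$, $\Prob_{(x,y)}(X_1=x')=P^*(x,x')$ whenever $y\ge y^*$.
\item[(S2)] $P^*$ is irreducible and positive recurrent, with stationary distribution $\pi^*$.
\item[(S3)] Downward jumps of the level are bounded, and so are jumps of the phase to the right from levels $y<y^*$.
\item[(S4)] The drift of a non-negative function $\LY(y)\uparrow\infty$ is bounded above, and is less than $f(x)+h(\LY(y))$ for $y\ge y^*$, where $h\downarrow0$ and $\pi^*(f)<0$.
\end{enumerate}

\begin{proposition}\label{prop:counter}
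There is an irreducible aperiodic nearest-neighbour chain on $\Zpos^2$ which satisfies {\rm(S1)--(S4)} and is transient.
\end{proposition}

\begin{proof}
From $(x,y)$, move up with probability $0.1$, down with probability $0.2$ if $y>0$, and left with probability $0.2$ if $x>0$. Move right with probability $0.1$ if $y>0$ and $0.4$ if $y=0$. Otherwise stay put. Then (S1)--(S4) hold with $y^*=1$, $\LY(y)=y$, $f=-0.05$ and $h=0$.

The level is itself a birth-and-death chain, with stationary mass $1/2$ at zero. Given the past, $X_{n+1}-X_n$ has mean at least $0.3\cdot\ind\{Y_n=0\}-0.1$. The ergodic theorem and the strong law for martingales give $\liminf X_n/n\ge0.05$ almost surely.
\end{proof}

The example is a walk of the type classified in \cite{FMM}. Reading its probabilities as rates gives a counterexample to \cite[Theorems 2 and 4]{SK} as well. The gap in the proof in \cite{SK} is that the drift identity (7) there is established only at high levels, but is then used at all levels.

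We now define averaged drifts for an arbitrary chain. Let $\mathcal I=\{x:(x,\infty)\in\bar S\}$ and $\mathcal J=\{y:(\infty,y)\in\bar S\}$. For $x,x'\in\mathcal I$ and $y,y'\in\mathcal J$, put
\[
P^*(x,x')=\liminf_{y\to\infty}\Prob_{(x,y)}(X_1=x'),\qquad
R^*(y,y')=\liminf_{x\to\infty}\Prob_{(x,y)}(Y_1=y').
\]
These matrices are substochastic. Let $\Pi$ be the set of probability vectors $\pi$ on $\mathcal I$ with $\pi P^*\le\pi$. Let $\Sigma$ be the set of probability vectors $\sigma$ on $\mathcal J$ with $\sigma R^*\le\sigma$. For $g$ bounded above, define
\[
D^Y(g)=\sup_{\pi\in\Pi}\sum_x\pi(x)g(x,\infty),\qquad
D^X(g)=\sup_{\sigma\in\Sigma}\sum_y\sigma(y)g(\infty,y).
\]
Put also $D^\infty(g)=g(\infty,\infty)$, with $D^\infty(g)=-\infty$ if $(\infty,\infty)\notin\bar S$. The three functionals are monotone, subadditive and positively homogeneous.

In the typical case $P^*$ is stochastic and irreducible. Then $\Pi=\{\pi^*\}$ if $P^*$ is positive recurrent, and $\Pi$ is empty otherwise. The same applies to $R^*$ and $\Sigma$.

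\begin{description}
\item[Assumption 1d (Lyapunov condition for the level)] There are $\LY:S\to\R_+$ and constants $U,\varepsilon>0$ such that
\[
\Delta\LY\le U\qquad\text{and}\qquad D^Y(\Delta\LY)\le-\varepsilon.
\]
\item[Assumption 2d (Lyapunov condition for the phase)] There is $\LX:S\to\R_+$ such that $\Delta\LX$ is bounded above,
\[
D^\infty(\Delta\LX)<0\qquad\text{and}\qquad D^Y(\Delta\LX)\le0.
\]
\item[Assumption 3d (boundary condition)] The function $\LX$ satisfies
\[
D^X(\Delta\LX)<0.
\]
\end{description}

Both functions may depend on both coordinates. We call a level $y\in\mathcal J$ \emph{adverse} if $\Delta\LX(\infty,y)\ge0$. Under Assumption 2d only finitely many levels are adverse.

We say that the chain \emph{watched on level $y$} is positive recurrent if, from some state on that level, it returns to this state almost surely and spends a finite mean time on the level before doing so. Finally, put
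\[
\vartheta(z)=\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\Prob_z(X_k\le M).
\]
The phase is \emph{tight on average} if $\vartheta(z)=1$ for some $z$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let Assumption 1d hold.
\begin{enumerate}
\item[(a)] The chain is positive recurrent if and only if the phase is tight on average. If it is not positive recurrent, then $\vartheta(z)\le U/(U+\varepsilon)$ for every $z$.
\item[(b)] Let Assumption 2d also hold. Then the chain is positive recurrent if and only if the chain watched on each adverse level is positive recurrent.
\item[(c)] Let Assumptions 2d and 3d also hold. Then the chain is positive recurrent. Moreover, for every state $o$ there are $B,\delta>0$ and a bounded function $u$ such that
\[
\Delta(\LY+B\LX+u)\le-\delta\quad\text{on }S\setminus\{o\}.
\]
The mean time to reach $o$ from $z$ is therefore at most a constant times $1+\LX(z)+\LY(z)$.
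\end{enumerate}
\end{theorem}

Let us compare this with \cite{FST,SK}. Hypotheses (S1), (S2) and (S4) imply Assumption 1d, so part (a) applies to every chain considered in \cite{SK}, even without (S3). Next, let $V(x)$ be the mean hitting time of $0$ for $P^*$, with $V(0)=0$. Then
\[
P^*V(x)-V(x)=-1+\ind\{x=0\}/\pi^*(0).
\]
Hence Assumption 2d holds with $\LX=V(x)$, provided that $\Delta V$ is bounded above on the levels $y<y^*$. This proviso is a condition on means, and (S3) implies it when $V$ has bounded increments. Assumption 3d is then the inequality missing from \cite{SK}. If $y^*=0$, both the proviso and Assumption 3d hold automatically, and we recover \cite[Theorem 1]{FST} for these chains.

The proof uses two lemmas. The first describes how occupation measures can escape to infinity.

\begin{lemma}\label{lem:limit}
Let $z_n$ be any states and let $m_n=\frac1n\sum_{k<n}P^k(z_n,\cdot)$. Suppose that $m_n\to m$ weakly on $\bar S$ along a subsequence. Let $m_0$ be the restriction of $m$ to $S$, and put
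\[
\alpha(x)=m\{(x,\infty)\},\qquad\beta(y)=m\{(\infty,y)\},\qquad\omega=m\{(\infty,\infty)\}.
\]
Then $m_0P=m_0$, $\alpha P^*\le\alpha$ and $\beta R^*\le\beta$. For every $g$ bounded above, along the same subsequence,
\begin{equation}\label{eq:limit}
\limsup m_n(g)\le m(g)\le m_0(g)+|\alpha|D^Y(g)+|\beta|D^X(g)+\omega D^\infty(g).
\end{equation}
\end{lemma}

\begin{proof}
The measure $m_nP-m_n$ has total variation norm at most $2/n$. Fatou's lemma gives $m_0P\le m_0$. The two sides have the same finite mass, so they are equal.

Fix $x'\in\mathcal I$ and put $p(z)=\Prob_z(X_1=x')$. The set $\{x=x'\}$ is open and closed in $\bar S$. The extension of $p$ by lower limits is non-negative and lower semicontinuous. Therefore
\[
m_0\{x=x'\}+\alpha(x')=\lim m_n\{x=x'\}=\lim m_n(p)\ge m_0(p)+\sum_x\alpha(x)P^*(x,x').
\]
Since $m_0$ is invariant, $m_0(p)=m_0\{x=x'\}$. Hence $\alpha P^*\le\alpha$, and by symmetry $\beta R^*\le\beta$.

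The first inequality in \eqref{eq:limit} holds by upper semicontinuity. The second holds because $\alpha/|\alpha|\in\Pi$ if $\alpha\ne0$, and $\beta/|\beta|\in\Sigma$ if $\beta\ne0$.
\end{proof}

The second lemma turns averaged inequalities into a pointwise one.

\begin{lemma}\label{lem:corrector}
Let $g:S\to\R$ be bounded above, with $D^X(g)$, $D^Y(g)$ and $D^\infty(g)$ all negative. For every $o\in S$ there are $\delta>0$ and a bounded function $u$ such that $g+\Delta u\le-\delta$ on $S\setminus\{o\}$.

If moreover $g=\Delta L$ with $L\ge0$, then the chain is positive recurrent, and the mean hitting time of $o$ from $z$ is at most $(L(z)+2\sup|u|)/\delta$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that the three functionals are at most $-2\delta$. Put $\tilde g=g-C\ind_{\{o\}}$, where $C$ is chosen as follows. If the chain has a stationary distribution $\nu$, take $C\ge0$ with $\nu(\tilde g)\le-2\delta$. Otherwise take $C=0$. In Lemma~\ref{lem:limit}, $m_0$ is a multiple of $\nu$ in the first case and is zero in the second. So every limit $m$ arising in that lemma satisfies
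\begin{equation}\label{eq:allm}
m(\tilde g)\le-2\delta.
\end{equation}

Let $g_n=\max(\tilde g,-n)$, which is a bounded function. We claim that, for some $n$,
\begin{equation}\label{eq:claim}
\frac1n\sum_{k<n}P^kg_n\le-\delta\quad\text{on }S.
\end{equation}
If not, there are states $z_n$ with $m_n(g_n)>-\delta$ for all $n$. By compactness, $m_n$ has a weak limit point $m$. For fixed $K$ and $n\ge K$ we have $m_n(g_K)\ge m_n(g_n)>-\delta$, so $m(g_K)\ge-\delta$ by \eqref{eq:limit}. Letting $K\to\infty$, monotone convergence gives $m(\tilde g)\ge-\delta$. This contradicts \eqref{eq:allm}.

With $n$ as in \eqref{eq:claim}, set
\[
u=\frac1n\sum_{k<n}\sum_{j<k}P^jg_n.
\]
Then $u$ is bounded and $g_n+\Delta u=\frac1n\sum_{k<n}P^kg_n\le-\delta$. Since $g\le g_n$ away from $o$, the first assertion follows. The second is Foster's criterion for the non-negative function $L+u+\sup|u|$.
\end{proof}

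\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the chain is positive recurrent, then $\vartheta\equiv1$ and the chain watched on any level is positive recurrent. For the remaining assertions of (a) and (b), suppose that it is not positive recurrent.

Take $z_n=z$ in Lemma~\ref{lem:limit} and let $m$ be any limit point. Then $m_0=0$, so $|\alpha|+|\beta|+\omega=1$. If $L\ge0$ and $\Delta L$ is bounded above, then $m_n(\Delta L)=(P^nL(z)-L(z))/n\ge-L(z)/n$. By \eqref{eq:limit},
\begin{equation}\label{eq:nonneg}
m(\Delta L)\ge0.
\end{equation}
For $L=\LY$ this gives $0\le-\varepsilon|\alpha|+U(1-|\alpha|)$. Thus
\begin{equation}\label{eq:mass}
|\alpha|\le\frac U{U+\varepsilon},\qquad|\beta|+\omega>0.
\end{equation}

(a) Fix $M$, and choose the subsequence so that $m_n\{x\le M\}$ tends to its upper limit. This limit equals $\sum_{x\le M}\alpha(x)$. Hence $\vartheta(z)\le U/(U+\varepsilon)<1$.

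(b) Apply \eqref{eq:nonneg} to $\LX$. Since $D^Y(\Delta\LX)\le0$,
\begin{equation}\label{eq:phase}
0\le\sum_y\beta(y)\,\Delta\LX(\infty,y)+\omega D^\infty(\Delta\LX).
\end{equation}
By \eqref{eq:mass}, the right-hand side is negative unless $\beta(y)>0$ for some adverse level $y$. Fix such a level, and suppose that the chain watched on it is positive recurrent. Then the whole chain is recurrent, and hence null recurrent. Its cycles between visits to a suitable state have infinite mean length, but spend a finite mean time on level $y$. By the strong law of large numbers, the fraction of time spent on level $y$ tends to zero almost surely. Bounded convergence gives $\beta(y)=0$, a contradiction.

(c) Let $g=\Delta(\LY+B\LX)$ with $B>0$. Then
\[
D^Y(g)\le-\varepsilon,\qquad D^X(g)\le U+BD^X(\Delta\LX),\qquad D^\infty(g)\le U+BD^\infty(\Delta\LX).
\]
All three are negative for large $B$, and Lemma~\ref{lem:corrector} applies.
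\end{proof}

We turn to the converse, which needs some control of the increments. For $L\ge0$ put
\[
\En L(z)=\E_z\Big(\sqrt{L(Z_1)}-\sqrt{L(z)}\Big)^2.
\]
For $L=y$ this is at most $\E_z|Y_1-y|$, and for $L=y^2$ it equals $\E_z(Y_1-y)^2$.

\begin{theorem}\label{thm:converse}
Let Assumption 2d hold with $\En\LX$ bounded. Let $L:S\to\R_+$ be such that $\Delta L$ and $\En L$ are bounded, $L$ is bounded on each level, and $L/(1+\LX)$ is unbounded. If $D^Y(-\Delta L)<0$, then the chain is not positive recurrent.
\end{theorem}

This is the case $G=B\LX$, with $B$ large, of the following lemma. We use the lemma again in Section~\ref{subsec:zero}.

\begin{lemma}\label{lem:converse}
Let $L,G:S\to\R_+$ have finite drifts, and suppose that
\begin{enumerate}
\item[(i)] $\En L+\En G\le C_0\,(C_1-\Delta(L+G))$ for some constants $C_0,C_1>0$;
\item[(ii)] $L-G$ is bounded above on each level, but not on $S$;
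\item[(iii)] $g=\Delta(G-L)$ is bounded above, $D^Y(g)<0$ and $D^\infty(g)<0$.
\end{enumerate}
Then the chain is not positive recurrent.
\end{lemma}

\begin{proof}
We construct a non-constant function $W\ge0$ with $\Delta W\ge0$, and then show that positive recurrence would force $W$ to be constant.

Fix a state $o$. Choose $\delta_0>0$ and $y_0$, at least the level of $o$, such that $g\le-\delta_0$ when $x,y>y_0$. For large $C$, the function $g'=g-C\ind\{y\le y_0\}$ satisfies $g'(\infty,y)\le-\delta_0$ for all $y\in\mathcal J$. As $g'\le g$, Lemma~\ref{lem:corrector} applies to $g'$. It gives $\delta>0$ and a bounded $u$ with $g+\Delta u\le-\delta$ on $\{y>y_0\}$. Put
\[
F=L-G-u-c_0,\qquad T=\frac{\delta}{C_1}(1+L+G),
\]
where $c_0$ is so large that $F\le0$ on $\{y\le y_0\}$. Then $\Delta F\ge\delta$ wherever $F>0$. By (i), $\Delta T\le\delta$ everywhere. Define
\[
W=\Phi(F,T),\qquad\Phi(a,t)=\frac{(a^+)^2}{a^++t}.
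\]
We have $0\le W\le F^+$ and $W(o)=0$. By (ii), $W$ is not identically zero.

The function $\Phi$ is convex and continuously differentiable on $\R\times(0,\infty)$, since $\Phi(a,t)=t\,\Phi(a/t,1)$ and $\Phi(\cdot,1)$ has these properties. Its gradient is $(2s-s^2,-s^2)$, where $s=a^+/(a^++t)\in[0,1)$. Evaluating $s$ at $(F(z),T(z))$, and noting that $s=0$ where $F\le0$, we obtain
\[
\Delta W\ge(2s-s^2)\Delta F-s^2\Delta T\ge2s(1-s)\delta\ge0.
\]

Next, $\sqrt\Phi$ is continuous, and for $a\ne0$ its partial derivatives are at most $t^{-1/2}$ in absolute value. As functions of $(\sqrt L,\sqrt G,u)\in\R^3$, both $F$ and $T$ have gradients bounded by a constant times $\sqrt T$. So $\sqrt W$ is a Lipschitz function of $(\sqrt L,\sqrt G,u)$, and
\begin{equation}\label{eq:energy}
\En W\le C_2(1+\En L+\En G)
\end{equation}
for some constant $C_2$.

Suppose now that there is a stationary distribution $\nu$. The function $h=C_1-\Delta(L+G)$ is non-negative, and $\frac1n\sum_{k<n}P^kh\le C_1+(L+G)/n$. Fatou's lemma gives $\nu(h)\le C_1$. By (i) and \eqref{eq:energy}, $\nu(\En W)<\infty$.

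For $N>0$ consider the bounded function $\phi_N(w)=Nw/(N+w)$ on $\R_+$. Direct calculation gives
\[
\phi_N(w')-\phi_N(w)=\frac{N^2}{(N+w)^2}(w'-w)-r_N(w,w'),
\]
where
\[
0\le r_N(w,w')=\frac{N^2(w'-w)^2}{(N+w)^2(N+w')}\le\frac{(w'-w)^2}{N+w+w'}\le2\big(\sqrt{w'}-\sqrt w\big)^2.
\]
By stationarity,
\[
\nu\Big(\frac{N^2}{(N+W)^2}\,\Delta W\Big)=\E_\nu\,r_N\big(W(Z_0),W(Z_1)\big).
\]
As $N\to\infty$, the left-hand side increases to $\nu(\Delta W)$, and the right-hand side tends to zero by dominated convergence. Hence $\Delta W\equiv0$. A non-negative harmonic function of an irreducible recurrent chain is constant, and we have a contradiction.
\end{proof}

With linear Lyapunov functions the two theorems take the following form. For homogeneous walks it is part of the classical theory \cite{FMM,Zachary}. Here the limits along the axes are only pointwise, and nothing has to converge in the interior.

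\begin{corollary}\label{cor:linear}
Let $S=\Zpos^2$, and let the increments $Z_1-z$ be uniformly integrable over the starting states $z$. Suppose that, pointwise,
\begin{align*}
\Prob_{(x,y)}(X_1=x')&\to P^*(x,x'),&\E_{(x,y)}(Y_1-y)&\to f(x)&&\text{as }y\to\infty,\\
\Prob_{(x,y)}(Y_1=y')&\to R^*(y,y'),&\E_{(x,y)}(X_1-x)&\to b(y)&&\text{as }x\to\infty,
\end{align*}
with $P^*$ and $R^*$ irreducible, and that $D^\infty(\Delta x)<0$. Then $P^*$ has a stationary distribution $\pi^*$. Let $\sigma^*$ denote that of $R^*$, if it exists.
\begin{enumerate}
\item[(a)] If $\pi^*(f)<0$, and either $\sigma^*$ does not exist or $\sigma^*(b)<0$, the chain is positive recurrent.
\item[(b)] If $\pi^*(f)>0$, the chain is not positive recurrent.
\item[(c)] If $D^\infty(\Delta y)<0$, then $\sigma^*$ exists. If also $\sigma^*(b)>0$, the chain is not positive recurrent.
\end{enumerate}
\end{corollary}

\begin{proof}
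By uniform integrability, $P^*$ and $R^*$ are stochastic, their increments have bounded first absolute moments, and $\E_{(x,y)}(X_1-x)$ converges to the drift of $P^*$ as $y\to\infty$. Foster's criterion gives $\pi^*$. The drift of $P^*$ has mean zero under $\pi^*$: apply stationarity to $\min(x,N)$ and use dominated convergence. Thus Assumption 2d holds with $\LX=x$.

Part (a) is Theorem~\ref{thm:main}(c) with $\LY=y$. Part (b) is Theorem~\ref{thm:converse} with $L=y$. Part (c) follows by exchanging the coordinates.
\end{proof}

\subsection{Continuous time}\label{subsec:cont}

Let $\{Z_t\}_{t\ge0}$ be an irreducible non-explosive Markov process on $S$, with rates $q_z(z')$ and a finite total rate at each state. The rates need not be bounded above or away from zero. The drift is now
\[
\Delta L(z)=\sum_{z'\ne z}q_z(z')\big(L(z')-L(z)\big).
\]
For $z=(x,y)$ and $x'\ne x$, let $q^X_z(x')=\sum_{y'}q_z(x',y')$ and $v^X(z)=\sum_{x'\ne x}q^X_z(x')$. Put
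\[
q^*(x,x')=\liminf_{y\to\infty}q^X_{(x,y)}(x'),\qquad v^*(x)=\limsup_{y\to\infty}v^X(x,y).
\]
Let $\Pi$ be the set of probability vectors $\pi$ on $\mathcal I$ such that
\begin{equation}\label{eq:subinv}
\sum_{x\ne x'}\pi(x)q^*(x,x')\le\pi(x')v^*(x')\quad\text{for all }x'\in\mathcal I\text{ with }v^*(x')<\infty.
\end{equation}
Define $\Sigma$ symmetrically, and then $D^X$, $D^Y$ and $D^\infty$ as before. In the definition of $\vartheta$, we now average over $[0,t]$.

If $q^*$ and $v^*$ are the rates and total rates of an irreducible positive recurrent process, then $\Pi$ contains only its stationary distribution. Indeed, \eqref{eq:subinv} says that $\pi v^*$ is subinvariant for the jump chain. That chain is recurrent, so such a measure is unique up to a factor.

\begin{description}
\item[Assumptions 1c, 2c and 3c] These are Assumptions 1d, 2d and 3d, respectively, with the present definitions of $\Delta$, $\Pi$ and $\Sigma$.
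\end{description}

\begin{theorem}\label{thm:cont}
Parts {\rm(a)} and {\rm(b)} of Theorem~\ref{thm:main} hold for $\{Z_t\}$, with Assumptions 1c and 2c in place of 1d and 2d. Under Assumptions 1c--3c, $\{Z_t\}$ is positive recurrent.
\end{theorem}

\begin{proof}
We work with the process itself, since its jump chain need not be positive recurrent. As before, the necessity of the conditions in (a) and (b) is clear. Suppose that the process is not positive recurrent. Let $m$ be a weak limit point, as $t\to\infty$, of
\[
m_t=\frac1t\int_0^t\Prob_z(Z_s\in\cdot)\,ds.
\]
Then $m_0=0$. Define $\alpha$, $\beta$ and $\omega$ as in Lemma~\ref{lem:limit}.

Fix $x'\in\mathcal I$ with $v^*(x')<\infty$. Up to time $t$, the number of entries into phase $x'$ exceeds the number of exits by at most one. Taking expectations,
\[
m_t\big(q^X_{\,\cdot}(x')\ind\{x\ne x'\}\big)\le m_t\big(v^X\ind\{x=x'\}\big)+1/t.
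\]
The integrand on the left is non-negative, and the one on the right is bounded. Extend the first by lower limits and the second by upper limits. Passing to the limit shows that $\alpha$ satisfies the inequalities \eqref{eq:subinv}. The same argument applies to $\beta$, so \eqref{eq:limit} holds for $m_t$.

Next let $L\ge0$ and $\Delta L\le C$, with $C\ge0$. Let $\tau_k$ be the exit times from finite sets increasing to $S$. Dynkin's formula gives
\[
\E_z\int_0^{t\wedge\tau_k}\big(C-\Delta L(Z_s)\big)\,ds\le Ct+L(z).
\]
By non-explosion $\tau_k\to\infty$, and monotone convergence yields
\begin{equation}\label{eq:dynkin}
m_t(\Delta L)\ge-L(z)/t.
\end{equation}
Thus \eqref{eq:nonneg} holds. The proofs of \eqref{eq:mass} and \eqref{eq:phase}, and of parts (a) and (b), now apply without change.

Under Assumptions 1c--3c, the right-hand side of \eqref{eq:phase} is at most
\[
|\beta|D^X(\Delta\LX)+\omega D^\infty(\Delta\LX),
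\]
which is negative by \eqref{eq:mass}. This contradiction proves the last assertion.
\end{proof}

\subsection{Application: QBD processes in the quarter-plane}\label{subsec:qbd}

Consider an irreducible non-explosive QBD process on $\Zpos^2$. From a level $y\ge1$, the generator block leading to level $y+j$ is $A_j$, for $j=-1,0,1$. From level $0$, the blocks leading to levels $0$ and $1$ are $B_0$ and $A_1$.

Suppose that $A=A_{-1}+A_0+A_1$ generates an irreducible positive recurrent process. Let $\pi^*$ be its stationary distribution and $V(x)$ its mean hitting time of phase $0$, with $V(0)=0$. Put
\[
a_1=A_1\mathbf 1,\qquad a_{-1}=A_{-1}\mathbf 1,\qquad c(x)=1+\big((B_0+A_1)V\big)(x).
\]
We call $c$ the \emph{boundary load}. For $x\ne0$ it equals $((B_0+A_1-A)V)(x)$, the extra rate at which the boundary increases the time that the phase needs to return. The jumps and rates of the phase may be unbounded.

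\begin{theorem}\label{thm:qbd}
In this setting, suppose that $a_1$, $a_{-1}$ and $c$ are bounded above.
\begin{enumerate}
\item[(a)] If $\pi^*(A_1-A_{-1})\mathbf 1>0$, the process is transient.
\item[(b)] If $\pi^*(A_1-A_{-1})\mathbf 1<0$, the process is positive recurrent if and only if the process watched on level $0$ is positive recurrent.
\item[(c)] Let $\lambda,\bar c\ge0$ and $\mu>0$ satisfy, as $x\to\infty$,
\[
\liminf a_1(x)\ge\lambda,\qquad\limsup a_{-1}(x)\le\mu,\qquad\limsup c(x)\le\bar c.
\]
The process is positive recurrent if
\begin{equation}\label{eq:qbd}
\pi^*(A_1-A_{-1})\mathbf 1<0\qquad\text{and}\qquad\bar c\,(1-\lambda/\mu)^+<1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is standard. With the boundary removed, the ergodic theorem and the strong law for martingales give $Y_t/t\to\pi^*(a_1-a_{-1})>0$ almost surely. So, from a high enough level, the process avoids level $0$ for ever with positive probability.

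For (b), Assumption 1c holds with $\LY=y$. The drift of $V(x)$ equals $c(x)-1$ on level $0$, and equals $AV(x)=-1+\ind\{x=0\}/\pi^*(0)$ on all other levels. So Assumption 2c holds with $\LX=V$, and only level $0$ can be adverse. Theorem~\ref{thm:cont} gives the claim.

For (c), choose $s\ge0$ with $s\lambda>\bar c-1$ and $s(\mu-\lambda)<1$. If $\bar c<1$, we can take $s=0$. Otherwise \eqref{eq:qbd} gives $\lambda>0$ and $(\bar c-1)(\mu-\lambda)^+<\lambda$, so any $s$ slightly larger than $(\bar c-1)/\lambda$ will do. Choose $r\in(0,1)$ with $s(\mu-r\lambda)<1$, and put
\[
\LX(x,y)=V(x)+\frac{s\,r^y}{1-r}.
\]
The second term has drift $-sa_1(x)$ on level $0$, and $sr^{y-1}(a_{-1}(x)-ra_1(x))$ on level $y\ge1$. This drift is bounded and tends to zero uniformly in $x$ as $y\to\infty$, so Assumption 2c still holds. Moreover,
\[
\Delta\LX(\infty,0)\le\bar c-1-s\lambda<0,\qquad
\Delta\LX(\infty,y)\le-1+s(\mu-r\lambda)^+<0\quad(y\ge1).
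\]
No level is adverse, so Theorem~\ref{thm:cont} gives positive recurrence.
\end{proof}

\begin{remark}
The constant $1$ in \eqref{eq:qbd} is best possible for all $0<\lambda<\mu$. Take $A_1=\lambda I$ and $A_{-1}=\mu I$. Let a positive phase decrease by one at rate $2$. Let the phase increase by one at rate $1+\bar c$ on level $0$, and at rate $1$ elsewhere. Then $V(x)=x$, and $c(x)=\bar c$ for $x\ge1$. As in Proposition~\ref{prop:counter}, $\liminf X_t/t\ge\bar c(1-\lambda/\mu)-1$ almost surely. The process is therefore transient when $\bar c(1-\lambda/\mu)>1$.
\end{remark}

\section{Generalisations}\label{sec:gen}

We give two extensions. In the first, the level takes both signs. In the second, its averaged drift vanishes.

\subsection{Processes on the half-plane}

Consider an irreducible non-explosive continuous-time Markov process on $\Zpos\times\Z$.

\begin{description}
\item[Assumption 1g] There is $H\ge0$ such that no jump from a level with $|y|>H$ changes the sign of the level. For $y>H$, the phase has the rates of an irreducible positive recurrent process with stationary distribution $\pi^*_+$. For $y<-H$, it has the rates of another such process, with stationary distribution $\pi^*_-$.
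\item[Assumption 2g] There is a function $\LY\ge0$ with drift bounded above such that, for both signs,
\[
\sum_x\pi^*_\pm(x)\limsup_{y\to\pm\infty}\Delta\LY(x,y)<0.
\]
\end{description}

\begin{theorem}\label{thm:half}
Under Assumptions 1g and 2g, the process is positive recurrent if and only if its phase is tight on average.
\end{theorem}

\begin{proof}
Fold the half-plane by the injection $(x,y)\mapsto(2x+\ind\{y<0\},|y|)$. At high levels the new phase has two closed classes, and $\Pi$ consists of the mixtures of the images of $\pi^*_+$ and $\pi^*_-$. Hence Assumption 1c holds for the folded process, and Theorem~\ref{thm:cont} applies.
\end{proof}

As an example, take the model with coupled binomial catastrophes from \cite[Section 3.1]{SK}. Two single-server queues $Q_1$ and $Q_2$ have arrival rates $\lambda_i>0$ and service rates $\mu_i>0$. At rate $\gamma>0$, both queues lose the same number of customers. This number is binomial with parameters $\min(Q_1,Q_2)$ and $p\in(0,1]$.

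Let $\hat Q_i$ be queue $i$ in isolation, where a catastrophe removes each customer independently with probability $p$. Its drift at $x$ is at most $\lambda_i-\gamma px$, so it has a stationary distribution $\pi^{(i)}$. The inequalities below were stated as sufficient in \cite{SK}, on the basis of Theorem 2 there. We prove that they are sufficient, and also necessary.

\begin{corollary}
The process $(Q_1,Q_2)$ is positive recurrent if and only if
\[
\lambda_1-\mu_1<\lambda_2-\mu_2\big(1-\pi^{(2)}(0)\big)\quad\text{and}\quad
\lambda_2-\mu_2<\lambda_1-\mu_1\big(1-\pi^{(1)}(0)\big).
\]
\end{corollary}

\begin{proof}
As in \cite{SK}, put $X=\min(Q_1,Q_2)$ and $Y=Q_1-Q_2$. Assumption 1g holds with $H=1$, $\pi^*_+=\pi^{(2)}$ and $\pi^*_-=\pi^{(1)}$. For $y>0$ the drift of $|y|$ is $\lambda_1-\mu_1-\lambda_2+\mu_2\ind\{x>0\}$, and the case $y<0$ is symmetric. So the two inequalities give Assumption 2g.

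Further, $\Delta x\le\lambda_1+\lambda_2-\gamma px$ at every state. By \eqref{eq:dynkin}, the time averages of $\E_zX_t$ stay bounded, so the phase is tight on average. Sufficiency follows from Theorem~\ref{thm:half}.

Conversely, let $\nu$ be a stationary distribution. The level has bounded jumps and rates. Applying stationarity to its bounded truncations shows that its drift has mean zero, that is,
\[
\lambda_1-\mu_1\nu(Q_1>0)=\lambda_2-\mu_2\nu(Q_2>0).
\]
A catastrophe leaves in the second queue stochastically at least a binomial number of customers with parameters $Q_2$ and $1-p$. With common arrivals and services, we can therefore couple $Q_2$ and $\hat Q_2$ so that $Q_2\ge\hat Q_2$ at all times. Hence $\nu(Q_2>0)\ge1-\pi^{(2)}(0)$. Irreducibility gives $\nu(Q_1>0)<1$. The first inequality follows, and the second is symmetric.
\end{proof}

\subsection{Further generalisations: zero averaged drift}\label{subsec:zero}

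We return to an irreducible chain in discrete time. Let $S=\mathcal I\times\Zpos$, where $\mathcal I$ is $\Zpos$ or a finite initial segment of it. Write $\xi=Y_1-Y_0$.

\begin{description}
\item[Assumption 1z (drift of the phase)] There are $H,K\ge0$ such that $X_1\le X_0+H$ almost surely from every state, and the function $g(z)=\E_z\max(X_1-x,-K)$ satisfies $D^X(g)<0$ and $D^\infty(g)<0$.

\item[Assumption 2z (expansions at high levels)] The matrix $P^*$ is irreducible. For all $x,x'$, as $y\to\infty$,
\begin{align*}
\Prob_z(X_1=x')&=P^*(x,x')+\frac{\Gamma(x,x')+o(1)}y,&\E_z(\xi;X_1=x')&\to d(x,x'),\\
\E_z\xi&=d(x)+\frac{e(x)+o(1)}y,&\E_z\xi^2&\to t(x).
\end{align*}
Moreover, the quantity
\[
y\sum_{x'}\big|\Prob_z(X_1=x')-P^*(x,x')\big|+y\,|\E_z\xi-d(x)|+\E_z\xi^2
\]
is bounded on $S$ by a polynomial in $x$.
\end{description}

\begin{theorem}\label{thm:zero}
Under Assumptions 1z and 2z, the chain $X^*$ with matrix $P^*$ has a stationary distribution $\pi^*$. Suppose that $\sum_x\pi^*(x)d(x)=0$. Let $\tau=\min\{k\ge0:X^*_k=0\}$, and put
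\[
\psi(x)=\E_x\sum_{k<\tau}d(X^*_k),
\]
\[
\kappa=\sum_x\pi^*(x)\Big[2e(x)+t(x)+2\sum_{x'}\big(\Gamma(x,x')+d(x,x')\big)\psi(x')\Big].
\]
These expressions converge absolutely. The chain $\{Z_n\}$ is positive recurrent if $\kappa<0$, and is not positive recurrent if $\kappa>0$.
\end{theorem}

For finitely many phases Assumption 1z holds automatically, and $\kappa$ is the constant $U+V$ of \cite[Theorem 2.6]{LW}. That theorem assumes bounded moments of some order greater than two. It also separates null recurrence from transience, which we do not do. The shift of the level by $\psi$ in the proof below comes from \cite{LW}.

\begin{proof}
\emph{Step 1: an exponential Lyapunov function for the phase.} Choose $x_0\ge0$ and $\delta_0>0$ with $g\le-\delta_0$ for $x,y>x_0$. The function $g'=g-(H+\delta_0)\ind\{x\le x_0\}$ satisfies $g'(x,\infty)\le-\delta_0$ for all $x$. So Lemma~\ref{lem:corrector} applies to $g'$, with $o=(0,0)$. It gives $\delta>0$ and a bounded $u$ with $g+\Delta u\le-\delta$ for $x>x_0$.

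The random variable $\zeta=\max(X_1-x,-K)+u(Z_1)-u(z)$ is bounded uniformly in $z$, and has mean at most $-\delta$ for $x>x_0$. Let $G=e^{\theta(x+u)}$, so that $PG\le G\,\E_ze^{\theta\zeta}$. By Taylor's formula, for every sufficiently small $\theta>0$ there are $\rho\in(0,1)$ and $C>0$ with
\begin{equation}\label{eq:geom}
\Delta G\le-\rho G+C\ind\{x\le x_0\}.
\end{equation}

\emph{Step 2: the limiting phase chain.} The matrix $P^*$ is stochastic, since only the phases $x'\le x+H$ can be reached from $x$. For fixed $x$, Chebyshev's inequality gives $\Prob_{(x,y)}(Y_1<y/2)\to0$ as $y\to\infty$. Put $G^*(x)=\liminf_yG(x,y)$. Taking lower limits in \eqref{eq:geom}, we obtain
\[
P^*G^*\le(1-\rho)G^*+C\ind\{x\le x_0\}.
\]
The ratio $G^*(x)/e^{\theta x}$ lies between two positive constants. So $X^*$ is positive recurrent by Foster's criterion. Summing the last inequality along the chain gives $\pi^*(G^*)\le C/\rho$ and
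\[
\rho\,\E_x\sum_{k<\tau}G^*(X^*_k)\le G^*(x)+C\,\E_x\sum_{k<\tau}\ind\{X^*_k\le x_0\}.
\]
By irreducibility, the last expectation is bounded in $x$.

Call a function \emph{moderate} if it is $O(e^{\theta x})$, uniformly in $y$, for every $\theta>0$. The functions $d$, $e$, $t$ and $\sum_{x'}(|\Gamma(x,x')|+|d(x,x')|)$ are polynomially bounded. Since $\theta$ above can be arbitrarily small, $\psi$ is well defined and moderate. Moderate functions of $x$ are $\pi^*$-integrable, so $\kappa$ is well defined. Moreover,
\begin{equation}\label{eq:poisson}
P^*\psi-\psi=-d.
\end{equation}
For $x\ne0$ this follows by conditioning on the first step. At $x=0$ it follows from $d(0)+P^*\psi(0)=\pi^*(d)/\pi^*(0)=0$.

\emph{Step 3: a quadratic function for the level.} Put $M=y+\psi(x)$ and $L=M^2$. By \eqref{eq:poisson},
\[
\Delta M(z)=\E_z\xi-d(x)+\sum_{x'\le x+H}\big(\Prob_z(X_1=x')-P^*(x,x')\big)\psi(x').
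\]
Hence $(1+y)\Delta M$ is moderate, and $y\Delta M\to e(x)+\Gamma\psi(x)$ as $y\to\infty$. The function $w(z)=\E_z(M(Z_1)-M(z))^2$ is also moderate. It follows that $\Delta L=2M\Delta M+w$ is moderate and converges, as $y\to\infty$, to
\begin{align*}
f(x)={}&2e(x)+2\Gamma\psi(x)+t(x)+2\sum_{x'}d(x,x')\big(\psi(x')-\psi(x)\big)\\
&+\sum_{x'}P^*(x,x')\big(\psi(x')-\psi(x)\big)^2.
\end{align*}
By stationarity and \eqref{eq:poisson}, the last sum has $\pi^*$-mean $2\pi^*(\psi d)$. Since $\sum_{x'}d(x,x')=d(x)$, we conclude that $\pi^*(f)=\kappa$.

\emph{Step 4: conclusion.} Let $\kappa\ne0$. Fix $\theta$ in \eqref{eq:geom} and choose $\eta>0$ with $\eta C<|\kappa|$. Then
\[
\hat g:=\eta\Delta G-\operatorname{sgn}(\kappa)\Delta L\le\eta C-\eta\rho G-\operatorname{sgn}(\kappa)\Delta L.
\]
As $\Delta L$ is moderate, $\hat g$ is bounded above and $D^X(\hat g)=D^\infty(\hat g)=-\infty$. Also $D^Y(\hat g)\le\eta C-|\kappa|<0$.

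If $\kappa<0$, then $\hat g=\Delta(L+\eta G)$, and Lemma~\ref{lem:corrector} gives positive recurrence.

If $\kappa>0$, we apply Lemma~\ref{lem:converse} to $L$ and $\eta G$. Condition (iii) has just been checked. Condition (ii) holds because $\psi$ is moderate and $(L-\eta G)(0,y)\to\infty$ as $y\to\infty$. For (i), both $\En L\le w$ and $\En(\eta G)\le\eta(PG+G)$ are $O(G)$, whereas $C_1-\Delta(L+\eta G)\ge\eta\rho G/2$ for large $C_1$. So the chain is not positive recurrent.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Benaim}
M.~Bena\"im.
\newblock Stochastic persistence.
\newblock arXiv:1806.08450, 2018.

\bibitem{Borovkov}
A.~A. Borovkov.
\newblock Lyapunov functions and the ergodicity of multidimensional Markov chains.
\newblock {\em Teoriya Veroyatnostei i ee Primeneniya}, 36(1):93--110, 1991.

\bibitem{BJL}
S.~Borst, M.~Jonckheere, and L.~Leskel\"a.
\newblock Stability of parallel queueing systems with coupled service rates.
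\newblock {\em Discrete Event Dynamic Systems}, 18:447--472, 2008. Revised version: arXiv:1001.1560.

\bibitem{CMW}
C.~da Costa, M.~V. Menshikov, and A.~R. Wade.
\newblock Stochastic billiards with Markovian reflections in generalized parabolic domains.
\newblock arXiv:2107.13976, 2021.

\bibitem{FMM}
G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov.
\newblock {\em Topics in the Constructive Theory of Countable Markov Chains}.
\newblock Cambridge University Press, 1995.

\bibitem{FST}
S.~Foss, S.~Shneer, and A.~Tyurlikov.
\newblock Stability of a Markov-modulated Markov chain, with application to a wireless network governed by two protocols.
\newblock {\em Stochastic Systems}, 2(1):208--231, 2012.

\bibitem{GW}
N.~Georgiou and A.~R. Wade.
\newblock Non-homogeneous random walks on a semi-infinite strip.
\newblock arXiv:1402.2558, 2014.

\bibitem{Kaplan}
M.~Kaplan.
\newblock A sufficient condition for nonergodicity of a Markov chain.
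\newblock {\em IEEE Transactions on Information Theory}, 25(4):470--471, 1979.

\bibitem{KP}
S.~Kapodistria and Z.~Palmowski.
\newblock Matrix geometric approach for random walks: Stability condition and equilibrium distribution.
\newblock {\em Stochastic Models}, 33(4):572--597, 2017.

\bibitem{LW}
C.~H. Lo and A.~R. Wade.
\newblock Non-homogeneous random walks on a half strip with generalized Lamperti drifts.
\newblock arXiv:1512.04242, 2015.

\bibitem{Neuts}
M.~F. Neuts.
\newblock {\em Matrix-geometric Solutions in Stochastic Models: An Algorithmic Approach}.
\newblock Johns Hopkins University Press, 1981.

\bibitem{Ozawa}
T.~Ozawa.
\newblock Stability condition of a two-dimensional QBD process and its application to estimation of efficiency for two-queue models.
\newblock arXiv:1808.06319, 2018.

\bibitem{SK}
S.~Shneer and S.~Kapodistria.
\newblock Stability of two-dimensional Markov processes, with an application to QBD processes with an infinite number of phases.
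\newblock arXiv:2009.14779, 2020.

\bibitem{Tweedie}
R.~L. Tweedie.
\newblock Operator-geometric stationary distributions for Markov chains, with application to queueing models.
\newblock {\em Advances in Applied Probability}, 14(2):368--391, 1982.

\bibitem{Zachary}
S.~Zachary.
\newblock On two-dimensional Markov chains in the positive quadrant with partial spatial homogeneity.
\newblock {\em Markov Processes and Related Fields}, 1:267--280, 1995.

\end{thebibliography}

\end{document}
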